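\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pro}{{\mathcal P}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\title{LIMITS OF PERIODICITY IN THE MINORITY GAME\\
WITH EQUAL FRACTIONS AND STEPLIKE PAYOFF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Markov chain by which Wawrzyniak and Wi\'slicki describe the minority game in its efficient regime. It corresponds to the payoff $g(x)=\sgn(x)$, zero initial utilities and equal fractions of agents. For memory $m=1$ it explains a peak of the autocorrelation of demand at the lag $2\cdot2^m$. We prove that this peak does not survive at long memory: as $m\to\infty$, the autocorrelation tends to zero uniformly over all non-zero lags. The period survives in the absolute value of demand, whose autocorrelation at the lag $2\cdot2^m$ tends to one. We find its periodic envelope, and hence the exact asymptotics of the volatility. These results follow from a limit law for the utilities. In any given period, with probability tending to one, the highest utility follows a parabola of height $2^{m-1}$, half of the known bound, and falls to $2^{(1/2+o(1))m}$ but no lower. The proofs decompose the game into independent random shift registers on the de~Bruijn graph.
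\end{abstract}

\noindent{\it Keywords:} Minority game, Markov process, de Bruijn graph, shift register

\section{Introduction}

When agents in the minority game (MG) greatly outnumber the possible histories, the aggregated demand oscillates with a statistical period $2\cdot2^m$, where $m$ is the memory \cite{zheng,jefferies}. This number is the length of an Euler circuit on the de~Bruijn graph of histories. With a deterministic rule for breaking ties the outcomes become exactly periodic \cite{acosta2}.

For random tie-breaking and the steplike payoff, Wawrzyniak and Wi\'slicki \cite{ww1} bounded all utilities by $2^m$ and represented the game by a finite Markov chain. They solved the chain for $m=1$ and recovered the period 4. They also reported that the autocorrelation of demand is highest at the lag $2\cdot2^m$ in all sufficiently populous games. Their method is available for every $m$, but the number of states soon makes it impractical. Their chain is exact when all combinations of strategies are held by equally many agents, which is the case of {\it equal fractions} of ref.~\cite{ww2}.

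The closest earlier analysis is that of Acosta, Caridi, Guala and Marenco \cite{acosta1}. For a population containing every pair of strategies they proved the period-two dynamics observed in ref.~\cite{manuca}. They also expressed the volatility through the number of histories that have occurred an odd number of times. They found the distribution of this number for histories supplied from outside, randomly \cite{cavagna} or periodically, but had no analytic expression for real histories. Simulations show that real and random histories give different volatilities in this regime \cite{ho}.

In this paper we determine how far the results of ref.~\cite{ww1} extend, by analysing its chain for $m\to\infty$. The utility bound can be improved in a typical period by a factor of two, and no further. The autocorrelation peak disappears, while the absolute value of demand becomes asymptotically deterministic and periodic.

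Our main tool is an exact decomposition of the game into independent random feedback shift registers. Arratia, Canfield and Hales \cite{ach} found the limit law of the long cycles of such a register, and we borrow their way of revealing it step by step. We need estimates valid for all pairs of segments at once, and prove them in Appendix~A.

\section{Formal definition of the game}

Put $P=2^m$ and $Q=2P$. A history is a word $\mu\in\{\pm1\}^m$, and a strategy $\beta$ assigns an action $\pm1$ to every history. The number $S\ge2$ of strategies per agent is fixed. We assume equal fractions throughout: each of the $2^{PS}$ ordered $S$-tuples of strategies is held by the same number of agents. The population $N$ is thus any positive multiple of $2^{PS}$.

At step $t=0,1,\ldots$ each agent applies one of its strategies of highest utility to the history $\mu(t)$. Ties are broken uniformly and independently. The demand $A(t)$ is the sum of all actions. The minority action is $a^*(t)=-\sgn A(t)$, or a fair coin if $A(t)=0$. Utilities evolve as
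\[
U_\beta(t+1)=U_\beta(t)+\beta(\mu(t))\,a^*(t),\qquad U_\beta(0)=0,
\]
and $\mu(t+1)$ consists of the last $m$ minority actions. The initial history $\mu_0$ is uniform, so that $\E A(t)=0$ by symmetry. All estimates below hold for each value of $\mu_0$.

The de~Bruijn graph has the $P$ histories as nodes. Its $Q$ edges are the words $x_0\ldots x_m$, directed from the tail $x_0\ldots x_{m-1}$ to the head $x_1\ldots x_m$. Step $t$ traverses the edge $(\mu(t),a^*(t))$. Let $h_t(e)$ count the traversals of $e$ before step $t$, and let $v_t(\mu)=h_t(\mu,+1)-h_t(\mu,-1)$. Then $U_\beta(t)=\sum_\mu\beta(\mu)v_t(\mu)$, and the highest utility is
\[
k_t=\max_\beta U_\beta(t)=\max_\beta|U_\beta(t)|=\sum_\mu|v_t(\mu)|.
\]
Call step $t$ {\it free} if $v_t(\mu(t))=0$, and {\it forced} otherwise.

Let $M_k$ be the expected maximum of $S$ independent sums of $k$ fair signs, and put $d(k)=M_k/k$. By the central limit theorem and boundedness of second moments,
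\[
\sqrt k\,d(k)\to\kappa\qquad(k\to\infty),
\]
where $\kappa>0$ is the expected maximum of $S$ independent standard normal variables. For $S=2$ the next lemma is essentially contained in ref.~\cite{acosta1}.

\begin{lemma}\label{chain}
At a free step $a^*(t)$ is a fair coin, independent of the past. At a forced step $a^*(t)=-v_t(\mu(t))$. Hence $|v_t(\mu)|\le1$, and $k_t$ rises by one at free steps and falls by one at forced steps. Put $\rho(t)=d(k_t)$ at forced steps and $\rho(t)=0$ at free steps. Then
\begin{equation}\label{mean}
\E\big[A(t)+N\rho(t)a^*(t)\big]^2\le N.
\end{equation}
\end{lemma}

\begin{proof}
Assume inductively that $|v_t|\le1$, and write $\mu=\mu(t)$, $k=k_t$. If $v_t(\mu)=0$, reversing the action of every strategy at $\mu$ permutes the fractions, preserves utilities and reverses $A(t)$. So $A(t)$ is symmetric given the past.

Let $v_t(\mu)=1$, the other sign being analogous. Let $U'$ be the utility with the contribution of $\mu$ removed. An agent holding $\beta_1,\ldots,\beta_S$ and playing $\beta$ takes the action
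\[
\beta(\mu)=U_\beta-U'_\beta\ge\max_sU_{\beta_s}-\max_sU'_{\beta_s}.
\]
Summation over agents gives $A(t)\ge N(M_k-M_{k-1})$. This is positive: adding a fair sign to a chosen maximal sum preserves its mean, and with positive probability a tied sum overtakes it.

For the active strategy $\beta$ of a random agent, the mean of $v_t(\nu)\beta(\nu)$ is the same for all $k$ histories with $v_t(\nu)\ne0$, and these means add up to $M_k$. In all cases, therefore, the mean of $A(t)$ given the past is $-N\rho(t)a^*(t)$. Its conditional variance is at most $N$.
\end{proof}

Lemma~\ref{chain} describes the chain of ref.~\cite{ww1}. For $S=2$ the values $d(1)=\frac12$ and $d(2)=\frac38$ are the preferred levels of $|A|/N$ found there.

\section{Phenomenology at long memory}

For $j\ge1$, the $j$-th {\it period} is $\T_j=\{Qj-P,\ldots,Qj+P-1\}$. For any $t$ let $u\in[-P,P)$ be its residue modulo $Q$. Define two $Q$-periodic functions
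\[
\varphi(t)=|u|\Big(1-\frac{|u|}{Q}\Big),\qquad
\psi(t)=\begin{cases}|u|^{-1/2},&-P\le u\le-\sqrt P,\\ 0,&\text{otherwise.}\end{cases}
\]
Between consecutive multiples of $Q$, the graph of $\varphi$ is a parabola of height $P/2$.

\begin{theorem}\label{profile}
In the equal-fraction game, for every $\eta>0$ there is $c>0$ with the following property. For all large $m$ and every $j\ge1$, with probability at least $1-P^{-c}$,
\[
|k_t-\varphi(t)|\le\eta\,\varphi(t)+P^{1/2+\eta}\quad\text{and}\quad k_t\ge P^{1/2-\eta}\qquad\text{for all }t\in\T_j.
\]
\end{theorem}

The bound $k_t\le P$ of ref.~\cite{ww1} cannot be improved as a sure bound. It is attained whenever the first $P$ steps follow a Hamiltonian cycle. In a typical period, however, the maximum of $k_t$ is $(\frac12+o(1))P$ and its minimum is $P^{1/2+o(1)}$.

Write $\langle X\rangle=\lim_{T\to\infty}T^{-1}\sum_{t<T}\E X(t)$. The averages used below exist because the chain, extended by $t$ modulo $Q$, is finite. The volatility and the autocorrelation are
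\[
\sigma^2=\langle A(t)^2\rangle,\qquad R(\tau)=\langle A(t)A(t+\tau)\rangle/\sigma^2 .
\]

\begin{theorem}\label{envelope}
In the equal-fraction game, as $m\to\infty$ and uniformly in $j\ge1$,
\begin{equation}\label{L2}
\E\sum_{t\in\T_j}\big[A(t)+\kappa N\psi(t)a^*(t)\big]^2=o(mN^2).
\end{equation}
Consequently
\begin{equation}\label{vol}
\sigma^2=\Big(\frac{\kappa^2\ln2}{4}+o(1)\Big)\frac{mN^2}{2^m}.
\end{equation}
Moreover, the correlation coefficient of $|A(t)|$ and $|A(t+\tau)|$ with respect to $\langle\cdot\rangle$ tends to one, uniformly over multiples $\tau$ of $2\cdot2^m$.
\end{theorem}

\begin{theorem}\label{white}
In the equal-fraction game, $\ \sup_{\tau\ge1}|R(\tau)|\to0$ as $m\to\infty$.
\end{theorem}

Strong fluctuations thus build up before each multiple of $2\cdot2^m$, as the inverse square root of the remaining time. Their signs are asymptotically uncorrelated on average over time. For $S=2$ we have $\kappa^2=1/\pi$, so $\sigma^2\sim N^2\ln P/(4\pi P)$. In our normalization, ref.~\cite{acosta1} gives $N^2/(\pi P)$ for random histories and $N^2\ln P/(2\pi P)$ for periodic ones.

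In the proofs $\eps\in(0,\frac1{20})$ is fixed and $m$ is large in terms of $\eps$ and $S$. Constants in $O(\cdot)$ depend only on $S$.

\section{The concept of level}

By Lemma~\ref{chain}, the walk of histories can be generated by independent fair coins, one for each node $\mu$ and each $i\ge1$. This coin of {\it level} $i$ selects the edge of the $(2i-1)$-th departure from $\mu$. The $2i$-th departure takes the other edge. Both steps are said to have level $i$, and each is the $i$-th traversal of its edge. Every node is visited infinitely often, because this holds for some node and passes to its successors.

A {\it register} is a permutation $\pi$ of the edges such that $\pi(e)$ starts at the head of $e$. It is given by one of two pairings of incoming with outgoing edges at every node. An {\it arc} of $\pi$ is a sequence $e,\pi e,\ldots,\pi^le$ of distinct edges. A {\it fragment} is a disjoint union of cycles of $\pi$ and at most two arcs. The complement $E^c$ of a fragment $E$ is again a fragment.

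Let $E_i(t)=\{e:h_t(e)\ge i\}$, and let $k(E)$ count the nodes with exactly one outgoing edge in $E$. Then $k(E)=k(E^c)\le|E|$, and
\begin{equation}\label{sums}
t=\sum_{i\ge1}|E_i(t)|,\qquad k_t=\sum_{i\ge1}k(E_i(t)).
\end{equation}

The decomposition below resembles the classical construction of Euler circuits by inserting closed trails, and the motion of Eulerian walkers \cite{pddk}.

\begin{lemma}\label{levels}
(a) The steps of level at least $i$, taken in order, form a walk $\Gamma_i$ from $\mu_0$. It is the walk generated by the coins of levels at least $i$.

(b) There are independent uniform registers $\pi_1,\pi_2,\ldots$ such that $E_i(t)$ is a fragment of $\pi_i$ for all $i$ and $t$.

(c) The steps of level $i$ split into {\em excursions}, whose number exceeds the number of cycles of $\pi_i$ by at most one. Suppose step $t$ has level $i$ and edge $e$. If it does not close an excursion, and step $t+1$ does not open an excursion of any level, then step $t+1$ has level $i$ and edge $\pi_i(e)$.
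\end{lemma}

\begin{proof}
We first separate level 1 from the others. Suppose the steps of higher levels made so far form a walk from $\mu_0$ to $z$, where initially $z=\mu_0$. If the current node is $y\ne z$, the steps of level 1 have entered $y$ once more than they have left it. They can enter it at most twice, so they have left it at most once, and the next step has level 1. Hence the next step of a higher level starts from $z$. By induction these steps form a walk $\Gamma_2$, and it leaves each node in the order prescribed by the coins of levels at least 2.

An excursion opens when a step of level 1 is made from $z$, and closes at the first return to $z$. All its steps have level 1. The first two excursions start at $\mu_0$ and use all edges at $\mu_0$.

At each node $\mu\ne\mu_0$, let $\pi_1$ pair the edge of first arrival with the edge of first departure. At $\mu_0$ use a fixed incoming edge in place of the first arrival. The coin of level 1 at a node has not been consulted before the first visit. So $\pi_1$ is uniform, even given all coins of higher levels.

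At an interior node of an excursion, which is never $\mu_0$, the $r$-th arrival of level 1 is followed by the $r$-th departure. Each excursion is therefore an arc of $\pi_1$. When the second or a later excursion closes, every node has equally many arrivals and departures of level 1, and $\mu_0$ has two of each. The used edges then form a union of cycles of $\pi_1$. This bounds the number of excursions and shows that $E_1(t)$ is always a fragment.

Now repeat the construction for $\Gamma_2,\Gamma_3,\ldots$ Each $\pi_i$ depends only on the coins of levels at least $i$ and is uniform given the higher ones. This proves (a) and (b).

In the last claim of (c), the next step of $\Gamma_i$ has level $i$ and edge $\pi_i(e)$. If it is not step $t+1$, then step $t+1$ has a level $i'<i$. In $\Gamma_{i'}$ it follows a step of a higher level, so it opens an excursion.
\end{proof}

We also need a crude sure estimate, of the kind used for rotor walks \cite{hp}.

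\begin{lemma}\label{sure}
For all $t$ and $e$ we have $|h_t(e)-t/Q|\le m+1$ and $k_t+2\ge|u|/(m+1)$.
\end{lemma}

\begin{proof}
Let $\Theta f(e)$ be the average of $f$ over the two edges entering the tail of $e$. The operator $\Theta$ is doubly stochastic and $\Theta^{m+1}h_t=t/Q$. If $e$ leaves $\mu$, then
\[
h_t(e)-\Theta h_t(e)=\tfrac12\big(\pm v_t(\mu)+\text{departures from }\mu-\text{arrivals at }\mu\big).
\]
Departures and arrivals differ at no more than two nodes, and there by one. So $h_t-\Theta h_t$ has maximum norm at most 1 and $\ell^1$ norm at most $k_t+2$. By telescoping, the norms of $h_t-t/Q$ are at most $m+1$ times larger. Finally, $|h_t(e)-t/Q|\ge|u|/Q$ for each of the $Q$ edges.
\end{proof}

Call level $i$ {\it active} in $\T_j$ if $|i-j|\le m+2$. By Lemma~\ref{sure}, all steps in $\T_j$ have active levels. Throughout $\T_j$ the set $E_i(t)$ is full for lower levels and empty for higher ones.

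\section{Analysis of the utility}

\subsection{Properties of random registers}

Put $L=\lceil P^{1/2+\eps}\rceil$. A cycle is {\it short} if it has fewer than $L$ edges, and {\it long} otherwise. Let $a(e)$ be the last symbol of the edge $e$. The following proposition is proved in Appendix~A.

\begin{proposition}\label{reg}
Let $\pi,\pi'$ be independent uniform registers. With probability $1-O(P^{-\eps/2})$ all of the following hold.
\begin{itemize}
\item[(i)] $\pi$ has at most $P^\eps$ short cycles.
\item[(ii)] Every fragment $E$ of $\pi$ has $k(E)=(1+O(1/m))\,|E||E^c|/Q+O(P^{1/2+2\eps})$.
\item[(iii)] Every fragment $E$ of $\pi$ with $|E|\le2P^{1/2+3\eps}$ has $k(E)\ge|E|-O(P^{6\eps})$.
\item[(iv)] Every arc of $\pi$ with $L$ edges shares an edge with every arc of $\pi'$ with $L$ edges.
\item[(v)] Let $e_1,\ldots,e_{m^3}$ be an arc on a long cycle of $\pi$. Let $f_1,\ldots,f_{m^3}$ be an arc of $\pi'$, or an arc of $\pi$ with $f_1\ne e_1$. Then $\sum_ra(e_r)a(f_r)=O(m^2)$.
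\end{itemize}
\end{proposition}

\subsection{Distance from a completed Euler circuit}

If the game ran through Euler circuits, $h_{Qj}$ would equal $j$ on every edge. The deviation is measured by
\[
\Lambda=\sum_e\big(h_{Qj}(e)-j\big)_+=\sum_e\big(j-h_{Qj}(e)\big)_+ .
\]
We bound it from below using cycles of last exits, an idea from Wilson's algorithm \cite{wilson}.

\begin{lemma}\label{gap}
For each $j\ge1$, $\ \Lambda>P^{1/2-\eps}$ with probability at least $1-P^{-\eps/3}$.
\end{lemma}

\begin{proof}
Put $\lambda=P^{1/2-\eps}$ and condition on the coins of levels above $j$. This fixes the set $Z$ consisting of $\mu_0$ and the nodes reached in the first $\lfloor\lambda\rfloor$ steps of $\Gamma_{j+1}$. Call the edge of the $2j$-th departure from a node its {\it arrow}. The arrows are independent and uniform. Consider the directed cycles $C$ of the graph that repeat no node, avoid $Z$ and satisfy $\lambda<|C|\le P^{1/2-\eps/2}$. Let $F_C$ be the event that all edges of $C$ are arrows.

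We claim that $F_C$ implies $\Lambda>\lambda$. Suppose that $F_C$ holds and $\Lambda\le\lambda$. Then every edge with $h_{Qj}>j$ has its head in $Z$. If some edge of $C$ is traversed $j$ times before time $Qj$, take the first one to do so, and let $x$ be its tail. Before this departure the node $x\ne\mu_0$ was entered $2j$ times, at most $j-1$ of them along $C$. Its other incoming edge was therefore used more than $j$ times, which contradicts $x\notin Z$. So $h_{Qj}<j$ on $C$, and $\Lambda\ge|C|>\lambda$, again a contradiction.

In a uniform cyclic word of length $l>2m$, two given windows of length $m$ agree with probability $1/P$. Indeed, the $m$ equations are independent, because no orbit of a non-trivial rotation fits into one window. For $l$ in our range, the windows are thus distinct and outside $Z$ with probability $1-O(l^2/P)$. Hence
\[
\sum_C\Pro(F_C)=(1-o(1))\sum_l\frac1l=\Big(\frac\eps2-o(1)\Big)\ln P .
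\]
The event $F_C$ excludes $F_{C'}$ for every other cycle $C'$ meeting $C$, and is independent of the remaining events jointly. Conditioning on the failure of other events can therefore only increase its probability. So all of them fail with probability at most $\prod_C(1-\Pro(F_C))\le P^{-\eps/3}$.
\end{proof}

\subsection{Proof of Theorem \ref{profile}}

Let $\mathcal G$ be the event that $\Lambda>P^{1/2-\eps}$ and that Proposition~\ref{reg} holds for the registers of all ordered pairs of distinct active levels. Its probability is $1-O(P^{-\eps/3})$. Assume $\mathcal G$, let $t\in\T_j$, and put $D=(P^\eps+2)L$.

By (i), a fragment with at least $D$ edges contains an arc of $L$ edges. The fragments $E_{i+1}(t)$ and $E_i(t)^c$ are disjoint, so (iv) gives
\begin{equation}\label{flat}
\min\big(|E_{i+1}(t)|,\,|E_i(t)^c|\big)<D\qquad\text{for all }i .
\end{equation}
The sets $E_i(t)$ are nested, so at most one level has $D\le|E_i(t)|\le Q-D$. If there is such a level, eq.~(\ref{sums}) gives $k_t=k(E_i(t))+O(mD)$ and $t\equiv|E_i(t)|+O(mD)$ modulo $Q$. If there is none, both $k_t$ and $\varphi(t)$ are $O(mD)$. The function $\varphi$ is 1-Lipschitz and $\varphi(|E|)=|E||E^c|/Q$. Hence, by (ii),
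\begin{equation}\label{bulk}
k_t=(1+O(1/m))\,\varphi(t)+O(mP^{1/2+2\eps}).
\end{equation}
Since $\varphi(t)\ge|u|/2$, this gives $k_t=(1+o(1))\varphi(t)$ for $|u|\ge P^{1/2+3\eps}$.

For $|u|<P^{1/2+3\eps}$ put
\[
X_t=\sum_{i>j}|E_i(t)|,\qquad Y_t=\sum_{i\le j}|E_i(t)^c|,\qquad\text{so that}\quad X_t-Y_t=u .
\]
By eq.~(\ref{flat}) one of these sums is $O(mD)$, so both are at most $2P^{1/2+3\eps}$. By (iii), $k_t\ge X_t+Y_t-O(mP^{6\eps})$. Now $X_t$ is non-decreasing, $Y_t$ is non-increasing, and both equal $\Lambda$ at $u=0$. Thus $X_t+Y_t\ge\max(|u|,\Lambda)$. As $6\eps<\frac12-\eps$, we obtain
\begin{equation}\label{window}
k_t\ge\tfrac12\max\big(|u|,P^{1/2-\eps}\big)\qquad\text{for }|u|<P^{1/2+3\eps}.
\end{equation}
Equations (\ref{bulk}) and (\ref{window}) with $\eps<\eta/3$ prove the theorem. \qed

\section{Analysis of the demand}

Sums over $t$ in this section run over $\T_j$. Note that $\sum_t\psi(t)^2=\frac12\ln P+O(1)$.

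\subsection{The envelope: proof of Theorem \ref{envelope}}

By eq.~(\ref{mean}) and $Q=O(N)$, eq.~(\ref{L2}) will follow from $\E\sum_t(\rho-\kappa\psi)^2=o(m)$.

We first bound $\sum_t\rho^2$. Put $w_t=1/\max(k_t,k_{t+1})$. On $\mathcal G$, eqs.~(\ref{bulk}) and (\ref{window}) give
\[
\sum_tw_t\le\sum_t\frac1{k_t}\le(1+O(\eps))\ln P .
\]
The harmonic number $1+\frac12+\cdots+\frac1{k_t}$ rises by $w_t$ at a free step and falls by $w_t$ at a forced one. Its total change is $o(1)$, since $k_t=(\frac12+o(1))P$ at both ends of the period. Forced steps therefore carry half of $\sum_tw_t$, up to $o(1)$. At these steps $\rho(t)^2=(\kappa^2+o(1))w_t$. Outside $\mathcal G$, Lemma~\ref{sure} and $d(k)^2=O(1/k)$ give $\sum_t\rho^2=O(m^2)$, which is negligible in expectation. Thus
\[
\E\sum_t\rho(t)^2\le\big(\tfrac12\kappa^2+O(\eps)\big)\ln P .
\]

Next we bound $\sum_t\rho\psi$ from below. On $\mathcal G$, $k_t$ moves in unit steps from $(\frac12+o(1))P$ at $u=-P$ to $O(mP^{1/2+2\eps})$ at $u=0$. For every integer $k\in[P^{1/2+3\eps},\eps P]$ there is thus a forced step with $u<0$ and $k_t=k$. At this step $\varphi(t)=(1+o(1))k$ by eq.~(\ref{bulk}). So $|u|=(1+O(\eps))k$ and $\rho(t)\psi(t)\ge(\kappa-O(\eps))/k$. Since $\rho\psi\ge0$ always,
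\[
\E\sum_t\rho(t)\psi(t)\ge\big(\tfrac12\kappa-O(\eps)\big)\ln P .
\]
Expanding the square gives $\E\sum_t(\rho-\kappa\psi)^2=O(\eps m)$. As $\eps$ is arbitrary, eq.~(\ref{L2}) follows.

Now $\langle\psi^2\rangle=(1+o(1))\ln P/(4P)$. The triangle inequality for the shift-invariant seminorm $\langle X^2\rangle^{1/2}$ gives eq.~(\ref{vol}). It also shows that $|A|$ is within $o(\sigma)$ of the $Q$-periodic function $\kappa N\psi$ in this seminorm. The mean of that function is $O(N/\sqrt P)=o(\sigma)$, and the statement on the correlation follows. \qed

\subsection{The autocorrelation: proof of Theorem \ref{white}}

Put $\omega(t)=\psi(t)\psi(t+\tau)$. By Theorem~\ref{envelope} and the Cauchy--Schwarz inequality, it suffices to show that
\begin{equation}\label{target}
\E\sum_t\omega(t)\,a^*(t)\,a^*(t+\tau)=O(\eps m)
\end{equation}
uniformly in $j$ and $\tau\ge1$. The sum is always $O(m)$, because $\sum_t\omega\le\sum_t\psi^2$.

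The sets $\T_j$ and $\T_j+\tau$ lie in at most three periods, which together have $O(m)$ active levels. Discarding an event of probability $o(1)$, we may assume Proposition~\ref{reg} for all pairs of these levels. Each of their registers has at most $P^\eps+Q/L$ cycles.

Call a step {\it irregular} if it opens or closes an excursion, or lies on a short cycle of the register of its level. The three periods contain $O(mP^{1/2+2\eps})$ irregular steps. Cut $\T_j$ into blocks of $m^3$ steps, the last one possibly incomplete. A block is {\it bad} if it is incomplete, or if it or its translate by $\tau$ contains an irregular step.

Bad blocks cover at most $P^{1/2+3\eps}$ times. The sum of $\psi^2$ over that many distinct residues is at most $3\eps\ln P+O(1)$. By Cauchy--Schwarz, bad blocks contribute $O(\eps m)$.

By Lemma~\ref{levels}(c), every other block follows an arc on a long cycle of one register, and so does its translate. If both have the same level, they start with different edges, since an edge is used only once on each level. By (v), the sum of $a^*(t)a^*(t+\tau)$ over the block is $O(m^2)$, a fraction $O(1/m)$ of its length.

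Both the maximum of $\psi$ and its total variation over a period are $O(P^{-1/4})$. So $\omega$ has total variation $O(P^{-1/2})$, and replacing it by its minimum on each block costs $O(m^3P^{-1/2})$. The blocks that are not bad then contribute $O(1/m)\sum_t\omega=O(1)$. This proves eq.~(\ref{target}). \qed

\section{Conclusions}

We analysed the equal-fraction MG with the steplike payoff at long memory. In a typical stretch of $2\cdot2^m$ steps between two collapses of the utilities, the game uses almost every edge of the de~Bruijn graph exactly once. This produces the parabolic profile of the utility and the periodic envelope of demand. Successive stretches follow independent registers, and this removes the autocorrelation of the demand itself.

The results are asymptotic and do not conflict with the peaks observed for small $m$. We have not located the maximum of $R(\tau)$, only shown that its height vanishes. Equal fractions are used to make the free steps fair coins. Randomly drawn populations have different transition probabilities even for large $N$ \cite{ww2}, and we do not know whether the theorems hold for them. The proportional payoff is not covered.

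\appendix

\section{Proof of Proposition \ref{reg}}

Put $n=m+1$. Let $\bar e$ be the edge $e$ with its first symbol reversed, that is, the other edge with the same head. Write $\bar W=\{\bar e:e\in W\}$. A {\it trail} is a path with distinct edges.

As in ref.~\cite{ach}, we {\it explore} a register by starting from an edge and following $\pi$, possibly in two successive runs. A step $f\to\pi f$ is {\it old} if a step from $f$ or $\bar f$ was made earlier, and {\it new} otherwise. A new step appends an independent fair symbol. So a prescribed sequence of $l$ steps, at most $K$ of them old, has probability at most $2^{K-l}$. The edge reached after $n$ further steps determines those steps. Hence, for any edge $b$ specified by the past,
\begin{equation}\label{hit}
\Pro\big[\text{the next $n$ steps lead to $b$ and at most $K$ of them are old}\ \big|\ \text{past}\big]\le2^K/Q .
\end{equation}

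\subsection{Old steps are sparse}

\begin{lemma}\label{words}
If $m$ is large and $I,W$ are trails of at most $n$ edges, then $|I\cap\bar W|\le147$.
\end{lemma}

\begin{proof}
Cut each trail into at most 7 pieces of at most $q=\lfloor m/6\rfloor$ edges. It suffices to prove the bound 3 for two pieces. Write them as words $x_0x_1\ldots$ and $y_0y_1\ldots$ A {\it match} is a pair of edge positions $i,j<q$ with $x_i\ne y_j$ and $x_{i+r}=y_{j+r}$ for $1\le r\le m$.

Different matches have different $i$ and different $j$, since the pieces are trails. They also have different $i-j$, since otherwise the earlier match would force equality at the first symbols of the later one.

Suppose there are two matches, with differences $\delta>\delta'$, and put $p=\delta-\delta'\le2q$. Then $x_r=y_{r-\delta}$ and $y_r=x_{r+\delta'}$ for $q\le r\le m$. Therefore $x_r=x_{r-p}$ and $y_r=y_{r-p}$ for $2q\le r\le m-q$. Call $r\in[0,3q]$ a {\it break} of $x$ if $x_r\ne x_{r+p}$, and likewise for $y$. Neither word has a break in $[2q,3q]$. Let $b_x,b_y$ be the last breaks, when they exist.

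Take any match $(i,j)$. Since $x_i\ne y_j$ and $x_{i+p}=y_{j+p}$, either $i$ is a break of $x$ or $j$ is a break of $y$. For $1\le r\le2q$, $\ i+r$ is a break of $x$ exactly when $j+r$ is a break of $y$. If such later breaks exist, then $i-j=b_x-b_y$. Otherwise $i=b_x$ or $j=b_y$. Each of these three equations holds for at most one match.
\end{proof}

Fix $K=17\cdot147$. Call $\pi$ {\it sparse} if $|I\cap\bar W|\le K$ for every arc $I$ of at most $P^{3/4}$ edges and every trail $W$ of at most $n$ edges.

\begin{lemma}\label{sparse}
A uniform register is sparse with probability $1-O(1/P)$.
\end{lemma}

\begin{proof}
Call an arc {\it crowded} if, for some such $W$, it contains 18 edges of $\bar W$ at positions pairwise at least $n$ apart. If $I$ is not crowded, then $I\cap\bar W$ is covered by 17 subarcs of at most $n$ edges, so $|I\cap\bar W|\le K$ by Lemma~\ref{words}.

Suppose some arc of at most $P^{3/4}$ edges is crowded, and let $e_0,\ldots,e_l$ be a shortest one. Its ends are among the 18 edges, and $e_0,\ldots,e_{l-1}$ is not crowded. In the exploration from $e_0$ to $e_l$, any $n$ consecutive steps therefore include at most $K$ old ones.

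There are $Q$ choices of $e_0$, $O(P^2)$ choices of $W$, and at most $(P^{3/4})^{17}$ choices of the other positions. Applying eq.~(\ref{hit}) to the $n$ steps before each of these positions bounds the probability of each choice by $(n2^K/Q)^{17}$. The total is $O(n^{17}P^{-5/4})$.
\end{proof}

From now on all probabilities and expectations are restricted to the event that $\pi$ and $\pi'$ are sparse. When one arc or two disjoint arcs of at most $2L$ edges are explored, any $n$ consecutive steps of a run then include at most $2K$ old ones.

\subsection{Short cycles: part (i)}

The expected number of edges on cycles of a given length $l<L$ is $O(1)$. For $l\ge n$ this follows from eq.~(\ref{hit}). For $l<n$ there are $2^l$ closed paths of length $l$ with a marked start, and each is a cycle of $\pi$ with probability $O(2^{-l})$. The expected number of short cycles is thus $O(\sum_{l<L}1/l)=O(m)$, and Markov's inequality gives (i).

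\subsection{Crossings: parts (ii) and (iii)}

Call $e$ {\it returning} if $e$ and $\bar e$ lie on one arc of at most $2L$ edges. For each $l<2L$, the expected number of arcs $e,\ldots,\pi^le$ with $\pi^le=\bar e$ is $O(1)$. The proof is as in part (i), because such an arc is determined by the closed path $\pi e,\ldots,\pi^le$. The expected number of returning edges is therefore $O(L)$.

Call $e$ {\it paired} if there is an arc $f,\ldots,\pi^if=e$ with $1\le i\le n$, and a second arc, disjoint from it, of $l<2L$ steps with ends $\bar f$ and $\bar e$ in either order. For fixed $i$ and $l$, the expected number of these configurations is $O(1)$. For $l\ge n$, sum over $f$, explore the two arcs in turn, and apply eq.~(\ref{hit}) to the last $n$ steps.

For $l<n$ each configuration has probability $O(2^{-i-l})$, so it is enough to show that there are $O(2^{i+l})$ of them. Delete the first edge of each arc. The two remaining paths determine the configuration up to two choices of $f$.
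\begin{itemize}
\item If the second arc starts with $\bar e$, the paths join into a closed path of length $i+l$.
\item Otherwise they are different paths with the same initial and final nodes. A path of a given length at most $m$ is determined by these nodes, so their lengths differ, say $p<q$. Write the longer path as $z_1\ldots z_{m+q}$. The shorter one forces $z_{r+p}=z_{r+q}$ for $1\le r\le m-p$. This leaves at most $p+q=i+l$ free symbols.
\end{itemize}

Call $e$ {\it exceptional} if it is paired or one of $e,\pi^{-1}e,\ldots,\pi^{-n}e$ is returning. By Markov's inequality, with probability $1-O(mP^{-\eps})$, there are at most $P^\eps L$ exceptional edges, and at most $P^\eps$ arcs lead from an edge $e$ to $\bar e$ in fewer than $n$ steps.

We claim that, outside a further event of probability $O(1/P)$, any two equal or disjoint arcs $I,J$ of at most $2L$ edges satisfy
\begin{align}
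\#\{e\in J\text{ not exceptional}:\bar e\in I\}&\le(1+O(1/m))\,|I||J|/Q\quad\text{if }|I|,|J|\ge L,\label{sharp}\\
\#\{e\in J:\bar e\in I\}&=O(P^{2\eps}).\label{crude}
\end{align}

Fix the starting edges and the lengths. In the disjoint case explore $I$ and then $J$. The first $n$ edges of $J$ are negligible in both bounds. Let $e$ be a later edge of $J$ with $\bar e\in I$. If one of the $n$ steps leading to $e$ is old, it starts from an edge $f$ with $\bar f\in J$ or $\bar f\in I$. Then $f$ is returning or $e$ is paired. So if $e$ is not exceptional, all these steps are new.

By eq.~(\ref{hit}), a given position of $J$ is reached by $n$ new steps and lies in $\bar I$ with probability at most $|I|/Q$, conditionally on the exploration $n$ steps earlier. Within each residue class of positions modulo $n$, the number of such events is thus stochastically dominated by a binomial variable with parameters $\lceil|J|/n\rceil$ and $|I|/Q$. Its mean is at least $P^{2\eps}/(2n)$. Chernoff's bound with relative deviation $1/m$ gives eq.~(\ref{sharp}), with failure probability at most $\exp(-P^\eps)$. Allowing $2K$ old steps replaces $|I|/Q$ by $O(L/Q)$ and gives eq.~(\ref{crude}) in the same way.

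If $I=J$, the left side of eq.~(\ref{sharp}) is zero. For eq.~(\ref{crude}), count each pair $\{e,\bar e\}$ at its later edge. The same argument covers pairs at least $n$ positions apart, and there are at most $P^\eps$ closer pairs. A union bound over the $O(Q^2L^2)$ choices proves the claim.

Now let $E$ be a fragment. The sets $\pi E$ and $E$ differ by at most four edges, so
\[
\#\{e\in E:\bar e\notin E\}=k(\pi E)=k(E)+O(1).
\]
For (ii) we may assume $|E|\le|E^c|$. By (i), all but $O(P^\eps L)$ edges of $E$ and $E^c$ can be cut into disjoint arcs of between $L$ and $2L$ edges. Summing eq.~(\ref{sharp}) gives, for both $F=E$ and $F=E^c$,
\[
\#\{e\in E:\bar e\in F\}\le(1+O(1/m))\,|E||F|/Q+O(P^{1/2+2\eps}).
\]
The case $F=E^c$ is the upper bound in (ii). The two counts add up to $|E|$, so the case $F=E$ gives the lower bound.

In (iii), $E$ splits into $O(P^{2\eps})$ arcs of at most $2L$ edges, with short cycles read as arcs. By eq.~(\ref{crude}), $\#\{e\in E:\bar e\in E\}=O(P^{6\eps})$, as required.

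\subsection{Meeting of arcs: part (iv)}

Condition on $\pi$ and fix one of its arcs $B$ with $L$ edges. Explore $\pi'$ from a fixed edge for $\ell=\lceil\sqrt P\rceil$ steps. Say that the exploration {\it fails} once an edge repeats or some $n$ consecutive steps include more than $K$ old ones. It does not fail if $\pi'$ is sparse and the fixed edge starts an arc of $L$ edges.

Divide the steps into groups of $3n$. We work here with the unrestricted law of $\pi'$. We claim that, given any past, by the end of the next group the exploration has failed or visited $B$ with probability at least $L/(4Q)$. We may assume that the probability of failure is below $\frac14$.

When $n$ symbols are appended, at most two of the $Q$ outcomes make the final head equal to the head at a given earlier position, because each of the last $m$ symbols must copy an earlier one. So at most $2\ell$ outcomes make the following step old. By eq.~(\ref{hit}), the probability that there is no failure and some step in the middle third of the group is old is at most $2^{K+1}n\ell/Q<\frac14$. The event $H$ that all steps of the middle third are new thus has probability at least $\frac12$.

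Generate the last $2n$ steps with $2n$ independent coins, each giving the appended symbol if its step is new. Let $Y$ be the path obtained by appending all these coins. Its last edge is uniform and independent of $H$. So $H$ occurs and $Y$ ends in $B$ with probability at least $L/(2Q)$. The probability that one of the last $n$ steps of $Y$ starts from a previously seen head is at most $2n\ell/Q$. If this does not happen and $H$ occurs, the exploration follows $Y$. Since $2n\ell\le L/4$, the claim follows.

The exploration therefore avoids both failure and $B$ with probability at most
\[
\big(1-L/(4Q)\big)^{\lfloor\ell/(3n)\rfloor}\le\exp(-P^{\eps/2}).
\]
A union bound over the $Q^2$ pairs of starting edges gives (iv).

\subsection{Correlation of arcs: part (v)}

If the arcs are disjoint or belong to different registers, explore one and then the other. If they overlap in $\pi$, they lie on one long cycle. Up to exchanging them, $f_1=\pi^se_1$ with $1\le s<m^3$, and we explore their union as one arc.

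In either case $e_r$ is known before the step that reveals $f_r$, for each $r\ge2$. If that step is new, $a(e_r)a(f_r)$ is a fair sign given the past. By Azuma's inequality, the sum of these terms exceeds $4m^2$ in absolute value with probability at most $2\exp(-8m)$. By sparseness there are $O(m^2)$ other terms. A union bound over the $O(Q^2)$ choices of starting edges and shifts completes the proof. \qed

\section{Symbol captions}

\begin{tabular}{ll}
$P=2^m$, $Q=2P$ & -- numbers of nodes and edges of the de Bruijn graph\\
$h_t(e)$ & -- number of traversals of the edge $e$ before step $t$\\
$k_t$ & -- highest utility at time $t$\\
$\kappa$ & -- expected maximum of $S$ standard normal variables\\
$\T_j$, $u$ & -- the $j$-th period, and $t$ modulo $Q$ taken in $[-P,P)$\\
$\varphi$, $\psi$ & -- profile of the utility and envelope of the demand\\
$\pi_i$, $E_i(t)$ & -- register and set of used edges of level $i$\\
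$k(E)$ & -- number of nodes with exactly one outgoing edge in $E$\\
$\bar e$, $a(e)$ & -- the other edge with the same head, and the last symbol of $e$\\
$L=\lceil P^{1/2+\eps}\rceil$ & -- least length of a long cycle
\end{tabular}

\end{document}
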